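# Semilocal convergence of improved super-Halley methods: a theorem without the third derivative and an optimal criterion for a subfamily

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the improved super-Halley methods of Wang, Shi and Kou in Banach spaces, which depend on an operator weight $\Phi$ and a parameter $\delta\in[-1,1]$. For the whole family we prove a semilocal convergence theorem for $C^2$ operators with bounded second derivative. It contains their theorem, which needs three further conditions concerning the third derivative. For $\Phi=0$ it gives convergence whenever the Kantorovich number, computed on a suitable ball, is at most $1/3$. For $\Phi=0$ and $0\le\delta\le1$ we find the exact constant on the real line, which lies between $0.43$ and $0.49$. For $0\le\delta\le1$ and power series weights with non-increasing coefficients in $[0,1/2]$, we show under a majorant condition on the third derivative that the methods converge as soon as the majorant has a zero and the corresponding ball lies in the domain. The error bounds are attained, and for a Lipschitz third derivative the criterion cannot be weakened. Finally, the worst-case $R$-order at a simple zero is exactly $3+2q$ for a $q$-Hölder second derivative and exactly $5+q$ for a $q$-Hölder third derivative.

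**Keywords** Semilocal convergence · Super-Halley method · Recurrence relations · Majorant function · $R$-order of convergence

**Mathematics Subject Classifications** 65J15 · 65H10 · 47J25

## 1 Introduction

Many integral equations and boundary value problems take the form

$$F(x)=0, \tag{1.1}$$

where $F$ maps an open convex subset $\Omega$ of a Banach space $X$ into a Banach space $Y$.

By adding a second step to the methods of [13], Wang, Shi and Kou [14] obtained the family

$$\begin{cases} z_n=x_n+\left[I+\frac12K_n+\frac12K_n^2+W(K_n)\right]u_n,\\[2pt] x_{n+1}=z_n-\left[I-A_n+\delta A_n^2\right]\Gamma_nF(z_n),\end{cases} \tag{1.2}$$

where $\delta\in[-1,1]$ and

$$\Gamma_n=F'(x_n)^{-1},\quad u_n=-\Gamma_nF(x_n),\quad Q_n=\Gamma_nF''(x_n+\tfrac13u_n),\quad K_n=-Q_nu_n,\quad A_n=Q_n(z_n-x_n).$$

The weight $W(K)=K^\theta\Phi(K)$, $\theta\ge3$, satisfies $\|W(K)\|\le\|K\|^\theta\chi(\|K\|)$ with $\chi$ non-negative and non-decreasing. Following [4], they assume that, for $x,y\in\Omega$,

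- (C1) $\|\Gamma_0\|\le\beta$;
- (C2) $\|\Gamma_0F(x_0)\|\le\eta$;
- (C3) $\|F''(x)\|\le M_2$;
- (C4) $\|F'''(x)\|\le M_3$;
- (C5) $\|F'''(x)-F'''(y)\|\le\omega(\|x-y\|)$, with $\omega$ continuous and non-decreasing;
- (C6) $\omega(tr)\le\phi_0(t)\omega(r)$ for $t\in[0,1]$, with $\phi_0$ continuous and $0\le\phi_0\le1$.

Their Theorem 1 proves convergence when two scalar inequalities hold. These are recalled in the proof of Corollary 1 below.

That theorem has two limitations. It excludes Hammerstein equations with a nonlinearity such as $|x|^{5/2}$ near $x=0$. Moreover, its inequalities force $M_2\beta\eta<0.43$ even for quadratic operators, although Kantorovich's theorem [8] provides a solution up to $1/2$.

Weaker smoothness has been considered in related settings. Prashanth, Gupta and Singh [11] treat the classical super-Halley method with an $\omega$-continuous second derivative. Gupta and Jaiswal [6] treat a class of modified Chebyshev–Halley methods with only a bounded second derivative. Argyros and George [1, 2] give local results, which presuppose a solution, for multi-point super-Halley families using two derivatives.

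Criteria of the form "the majorant has a zero" are known for Newton's method [5, 8, 12], for one-point third-order methods [7, 10] and for the two-step Newton method [9]. We know of no such result for (1.2). The difficulty is that $F''$ is evaluated inside the Newton step, so the residual contains differences of $F''$ of both signs.

In this paper we obtain the following results.

1. Theorem 1 holds for every method (1.2) and needs only a bounded continuous second derivative. It contains [14, Theorem 1]. For $W=0$ it applies whenever $M_2\beta\eta\le1/3$ and $\Omega$ contains the ball of radius $1/(M_2\beta)$ about $x_0$.
2. Theorem 2 is a majorant principle, under a majorant condition on $F'''$, for $0\le\delta\le1$ and the weights (3.5). For Lipschitz $F'''$ its criterion is the exact threshold at which the data guarantee a solution.
3. Theorem 3 gives the exact Kantorovich constant on the real line for $W=0$ and $0\le\delta\le1$. It is smaller than $1/2$.
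4. Theorem 4 gives the exact worst-case $R$-orders at a simple zero when $F''$ or $F'''$ is Hölder continuous.

We do not determine the best constant under a bound on $F''$ alone in general Banach spaces, and we make no claim about Theorem 2 for $\delta<0$.

## 2 Some preliminary results

We write $B(x,r)$ and $\overline{B(x,r)}$ for the open and closed balls. We allow $\chi$ to take the value $+\infty$ away from a neighbourhood of $0$, and require $W(K)$ to be defined when $\chi(\|K\|)<\infty$.

Let $F$ be of class $C^2$, let $x_0\in\Omega$ and let $\eta,M>0$. The conditions for Theorem 1 are

- (H1) $\Gamma_0$ exists and $\|\Gamma_0F(x_0)\|\le\eta$;
- (H2) $\|\Gamma_0F''(x)\|\le M$ for $x\in\Omega$.

Let $\mu,\nu\ge0$ be any non-decreasing functions such that, for $x,x+e\in\Omega$,

$$\begin{aligned}\|\Gamma_0[F''(x+e)-F''(x)]\|&\le M\mu(\|e\|),\\ \|\Gamma_0[F(x+e)-F(x)-F'(x)e-\tfrac12F''(x+\tfrac13e)e^2]\|&\le M\nu(\|e\|)\|e\|^2.\end{aligned} \tag{2.1}$$

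**Remark** This is not a further assumption, since (H2) allows $\mu\equiv2$ and $\nu\equiv1$. Smaller functions record any extra smoothness that is available.

The first lemma is due to Kantorovich [8, Chap. XVIII]. We recall the argument.

**Lemma 1** *Let $f\in C^1[0,\bar t)$ be convex, with $f(0)>0$ and $f'(0)=-1$. Suppose that $\|\Gamma_0F(x_0)\|\le f(0)$ and that $\|\Gamma_0F'(x)-I\|\le1+f'(\|x-x_0\|)$ on $\Omega\cap B(x_0,\bar t)$. If $f$ has a smallest zero $t^*$ and $\overline{B(x_0,t^*)}\subseteq\Omega$, then $F$ has exactly one zero in this ball, and no zero $x\in\Omega$ with $f(\|x-x_0\|)<0$.*

*Proof* Put $N(x)=x-\Gamma_0F(x)$ and $\hat N(t)=t+f(t)$. If $\|x-x_0\|\le t$, $\|y-x\|\le s$ and $t+s<\bar t$, integration gives $\|N(y)-N(x)\|\le\hat N(t+s)-\hat N(t)$. So the iterates $N^j(x_0)$ are majorized by $\hat N^j(0)\uparrow t^*$ and converge to a zero of $F$. By induction, any zero $y$ in the ball satisfies $\|y-N^j(x_0)\|\le t^*-\hat N^j(0)$, which gives uniqueness. Finally, a zero at distance $s<\bar t$ from $x_0$ satisfies $s\le\hat N(s)$, that is, $f(s)\ge0$. □

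Consider one step $x\mapsto x_+$ of (1.2) and omit the index $n$. Put

$$y=x+u,\quad w=z-y,\quad h=z-x,\quad k=x_+-z,\quad T(e)=\Gamma F(x+e)+u-e.$$

Then $T(0)=0$, $T'(0)=0$ and $T''(e)=\Gamma F''(x+e)$. Define

$$\begin{aligned} D_1&=\int_0^1(1-t)[\Gamma F''(x+tu)-Q]\,dt\;u^2, & D_2&=\int_0^1[\Gamma F''(x+tu)-Q]\,dt\;u,\\ D_3&=\int_0^1(1-t)\Gamma F''(y+tw)\,dt\;w^2, & D_4&=D_2+\int_0^1[\Gamma F''(y+tw)-Q]\,dt\;w,\\ D_5&=\int_0^1(1-t)\Gamma F''(z+tk)\,dt\;k^2, & \Psi(K)&=(I-K)W(K)-\tfrac12K^3.\end{aligned}$$

The next lemma regroups the expansions used in [13, 14] so as to keep their cancellations.

**Lemma 2** *Whenever the points at which $F$ is evaluated lie in $\Omega$, we have $T'(h)=A+D_4$ and*

$$\Gamma F(z)=\Psi(K)u+D_1+D_2w+D_3, \tag{2.2}$$

$$\Gamma F(x_+)=[(1-\delta)A^2-\delta A^3]\Gamma F(z)+D_4k+D_5, \tag{2.3}$$

$$\Gamma F(x_+)=\left[-D_4+(T'(h)A-\delta A^2)-\delta T'(h)A^2\right]\Gamma F(z)+D_5, \tag{2.4}$$

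$$x_+-x=u-T(h)+(A-\delta A^2)\Gamma F(z). \tag{2.5}$$

*Proof* Taylor's formula gives $T(u)=-\frac12Ku+D_1$, $T'(u)=-K+D_2$ and $T'(h)=A+D_4$. Hence

$$\Gamma F(z)=w+T(u)+T'(u)w+D_3=(I-K)w-\tfrac12Ku+D_1+D_2w+D_3.$$

Inserting $w=[\frac12K+\frac12K^2+W(K)]u$ yields (2.2).

Next, $\Gamma F(x_+)=\Gamma F(z)+(I+T'(h))k+D_5$, where $k=-(I-A+\delta A^2)\Gamma F(z)$. Multiplying out gives (2.4). Using $(I+A)(I-A+\delta A^2)=I-(1-\delta)A^2+\delta A^3$ instead gives (2.3). Finally, (2.5) follows from $h-\Gamma F(z)=u-T(h)$. □

We now introduce the scalar functions. For $a>0$ let

$$g=1+\tfrac12a+\tfrac12a^2+a^\theta\chi(a),\qquad H=ag,\qquad P=1+H+|\delta|H^2,\qquad \rho=g-1+\tfrac12ag^2,$$

$$\Theta(a)=\tfrac12H^2+(H+|\delta|H^2)\left(H-a+\tfrac12H^2\right)=\tfrac12H^2+(P-1)a\rho. \tag{2.6}$$

The quotient $\Theta(a)/a$ tends to $0$ as $a\to0$ and is strictly increasing where it is finite. Put

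$$a^*=\sup\{a>0:\Theta(a)<a\},\qquad \varepsilon^*=1-(1+2a^*)^{-1/2}.$$

The function $\Theta$ increases with $\chi$ and $|\delta|$. For $\chi=0$ and $\delta=0$ we have $\Theta(0.49)=0.4929\ldots$. For $\chi=0$ and $|\delta|=1$ we have $\Theta(0.43)=0.4129\ldots$. Therefore

$$a^*<0.49\ \text{ and }\ \varepsilon^*<0.3\ \text{ always};\qquad a^*>0.43\ \text{ and }\ \varepsilon^*>0.266\ \text{ if }\chi=0. \tag{2.7}$$

For $a,r>0$ let $m(s)=a\int_0^s\mu(|t-\frac13|r)\,dt$ and

$$\begin{aligned}\psi(a,r)&=(1+a)a^\theta\chi(a)+\tfrac12a^3+a\nu(r)+(g-1)m(1)+\tfrac12a(g-1)^2,\\ p(a,r)&=g+P\min\{\rho,\psi\},\\ \varphi(a,r)&=\Big[m(g)+\min\{(1+|\delta|)H^2,\ (1-\delta)H^2+Hm(g)\}+|\delta|H^3\Big]\psi+\tfrac12aP^2\psi^2.\end{aligned} \tag{2.8}$$

These functions are non-decreasing in both variables. Fix $q_1\in[0,1]$ and $q_2\in[0,1+q_1]$ such that

$$\mu(\lambda r)\le\lambda^{q_1}\mu(r),\qquad \nu(\lambda r)\le\lambda^{q_2}\nu(r)\qquad(0<\lambda\le1),$$

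and put $\kappa=3+q_1+q_2$. The choice $q_1=q_2=0$ is always possible.

**Lemma 3** *For $0<\lambda\le1$ we have $\varphi(\lambda a,\lambda r)\le\lambda^{\kappa-1}\varphi(a,r)$.*

*Proof* Replace $(a,r)$ by $(\lambda a,\lambda r)$. Then $g-1$ and $H$ are multiplied by at most $\lambda$, and $m(1)$ and $m(g)$ by at most $\lambda^{1+q_1}$. Since $1+q_2\le2+q_1\le3$, the function $\psi$ is multiplied by at most $\lambda^{1+q_2}$. The bracket in $\varphi$ is multiplied by at most $\lambda^{1+q_1}$, and the last term by at most $\lambda^{3+2q_2}\le\lambda^{\kappa-1}$. □

## 3 Recurrence relations for the methods

We control a step in three ways: through the residual, as in the recurrence technique of [3, 14], through the distance to a zero, and through a majorant function.

**Lemma 4** *Suppose that $\|\Gamma F''\|\le\ell$ on $\Omega$ and $\|u\|\le r$. Let $a=\ell r$ with $\chi(a)<\infty$. Each of the following estimates holds provided the points at which it evaluates $F$ lie in $\Omega$.*

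(a) $\|K\|\le a$, $\|w\|\le(g-1)r$, $\|h\|\le gr$, $\|A\|\le H$, $\|T'(h)\|\le H$ *and* $\|\Gamma F(z)\|\le\rho r$.

(b) *If* (H1) *and* (H2) *hold and $M\|\Gamma F'(x_0)\|\le\ell$, then*

$$\|x_+-x\|\le p(a,r)r,\qquad \|\Gamma F(x_+)\|\le\varphi(a,r)r. \tag{3.1}$$

(c) *If $F(x^*)=0$ and $\ell\|x-x^*\|\le\xi$, then*

$$\ell\|x_+-x^*\|\le\Theta(a)-\tfrac12a^2+\tfrac14\xi^2(\xi+a). \tag{3.2}$$

*Proof* Since $\|T'(e)\|\le\ell\|e\|$, we have

$$\|T(e)-T(e')\|\le\tfrac12\ell\,\|e-e'\|\,(\|e\|+\|e'\|). \tag{3.3}$$

Part (a) follows from the definitions and from $\Gamma F(z)=w+T(h)$.

For (b), (2.1) gives

$$\|D_1\|\le a\nu(r)r,\quad \|D_2\|\le m(1),\quad \|D_3\|\le\tfrac12a(g-1)^2r,\quad \|D_4\|\le m(g).$$

For the last bound we used that $y+tw$ is within $(\frac23+t(g-1))r$ of $x+\frac13u$. By (2.2), $\|\Gamma F(z)\|\le\psi r$. Hence $\|k\|\le P\min\{\rho,\psi\}r$, which proves the first inequality, and $\|D_5\|\le\frac12aP^2\psi^2r$. The second inequality follows from (2.4), because the two sides of

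$$T'(h)A-\delta A^2=(1-\delta)A^2+D_4A$$

give the two entries of the minimum in (2.8).

For (c), let $e=x^*-x$. Then $u-e=T(e)$, so $\ell\|u-e\|\le\frac12\xi^2$. By (2.5),

$$x_+-x^*=[T(e)-T(u)]+[T(u)-T(h)]+(A-\delta A^2)\Gamma F(z).$$

By (3.3) and (a), the norms of the three terms, multiplied by $\ell$, are at most $\frac14\xi^2(\xi+a)$, $\frac12(H^2-a^2)$ and $(P-1)a\rho$. □

For $0<\varepsilon<\varepsilon^*$ put

$$\xi=\frac{\varepsilon}{1-\varepsilon},\qquad \Lambda(\varepsilon)=(1-\varepsilon)\left[\Theta(\xi+\tfrac12\xi^2)-\tfrac12\xi^2\right]. \tag{3.4}$$

**Lemma 5** *The quotient $\Lambda(\varepsilon)/\varepsilon^3$ is non-decreasing, and $\Lambda(\varepsilon)<\varepsilon$. Suppose that $F(x^*)=0$, that $\|F'(x^*)^{-1}F''\|\le\ell_*$ on $\Omega$, and that $B(x^*,1/\ell_*)\subseteq\Omega$. If $\ell_*\|x-x^*\|\le\varepsilon<\varepsilon^*$, then the step from $x$ is defined and $\ell_*\|x_+-x^*\|\le\Lambda(\varepsilon)$.*

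*Proof* Let $a=\xi+\frac12\xi^2$. Since $1+2a=(1-\varepsilon)^{-2}$, we have $a<a^*$. So $\Theta(a)<a$, which is equivalent to $\Lambda(\varepsilon)<\varepsilon$. The bracket in (3.4) equals

$$\tfrac12(H^2-a^2)+\tfrac12(a^2-\xi^2)+(P-1)a\rho.$$

Each of these terms divided by $\xi^3$ is non-decreasing, which proves the first assertion.

By the Banach lemma, $\Gamma$ exists and $\|\Gamma F''\|\le\ell:=\ell_*/(1-\varepsilon)$. Thus $\ell\|x-x^*\|\le\xi$. From $y-x^*=T(x^*-x)$ we get $\ell\|y-x^*\|\le\frac12\xi^2$ and $\ell\|u\|\le a$. In particular $y\in\Omega$. Also $\ell\|z-x^*\|\le\frac12\xi^2+H-a<H$, and $H<1$ because $\frac12H^2\le\Theta(a)<\frac12$. So $z\in\Omega$. Now apply (3.2), noting that $\frac14\xi^2(\xi+a)=\frac12(a^2-\xi^2)$. □

For the rest of this section we assume

$$0\le\delta\le1,\qquad W(K)=\sum_{j\ge3}\alpha_jK^j,\qquad \tfrac12=:\alpha_2\ge\alpha_3\ge\alpha_4\ge\dots\ge0. \tag{3.5}$$

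This includes $W=0$. It also includes $\alpha_j\equiv\frac12$, which gives the classical super-Halley weight $I+\frac12K(I-K)^{-1}$. Under (3.5),

$$-\Psi(K)=\sum_{j\ge3}(\alpha_{j-1}-\alpha_j)K^j$$

has non-negative coefficients.

In place of (H1) and (H2) we take $F$ of class $C^3$ and impose the following conditions. They are the third-derivative analogue of those in [5, 10, 12].

- (M1) $f\in C^3[0,\bar t)$, $f(0)>0$, $f'(0)=-1$, $f''>0$ on $(0,\bar t)$, and $f'''$ is non-negative, non-decreasing and convex.
- (M2) $\Gamma_0$ exists, $\|\Gamma_0F^{(j)}(x_0)\|\le f^{(j)}(0)$ for $j=0,2,3$, and
$$\|\Gamma_0[F'''(y)-F'''(x)]\|\le f'''(\|x-x_0\|+\|y-x\|)-f'''(\|x-x_0\|)$$
for all $x,y\in\Omega$ with $\|x-x_0\|+\|y-x\|<\bar t$.
- (M3) $f$ has a zero, and its smallest zero $t^*$ satisfies $\overline{B(x_0,t^*)}\subseteq\Omega$.

Let $\|x-x_0\|\le t$, $\|y-x\|\le s$ and $t+s<\bar t$. Then

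$$\|\Gamma_0[F^{(j)}(y)-F^{(j)}(x)]\|\le f^{(j)}(t+s)-f^{(j)}(t)\quad(j=1,2,3),\qquad \|\Gamma_0F^{(j)}(x)\|\le f^{(j)}(t)\quad(j=2,3). \tag{3.6}$$

For $j=3$ this follows from (M2), since $f'''$ is convex and non-decreasing. The other cases follow by integration. By convexity, $f'<0$ on $[0,t^*)$. So for $t<t^*$ the Banach lemma shows that $\Gamma=F'(x)^{-1}$ exists and

$$\|\Gamma F'(x_0)\|\le\hat\beta:=-1/f'(t). \tag{3.7}$$

The probability densities $2(1-s)$ and $1$ on $[0,1]$ have means $\frac13$ and $\frac12$. By Jensen's inequality, every continuous, convex, non-decreasing function $v$ on $[0,1]$ therefore satisfies

$$\int_0^1(1-s)[v(s)-v(\tfrac13)]\,ds\ge0,\qquad \int_0^1[v(s)-v(\tfrac13)]\,ds\ge0. \tag{3.8}$$

This is what deals with the changes of sign in $D_1$ and $D_2$.

One step of (1.2) for $f$, starting at $t\in[0,t^*)$, reads

$$\hat u=\hat\beta f(t),\quad \hat Q=\hat\beta f''(t+\tfrac13\hat u),\quad \hat K=\hat Q\hat u,\quad \hat w=[\tfrac12\hat K+\tfrac12\hat K^2+W(\hat K)]\hat u,\quad \hat z=t+\hat u+\hat w,$$

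$$\hat A=\hat Q(\hat u+\hat w),\qquad \hat k=(1+\hat A+\delta\hat A^2)\hat\beta f(\hat z),\qquad t_+=\hat z+\hat k.$$

Define $\hat D_i$ like $D_i$, with $\hat\beta f''$, the base point $t$ and the hatted quantities in place of $\Gamma F''$, $x$ and the unhatted ones. For $F=f$ we have $\Gamma=-\hat\beta$, $K=\hat K$, $A=-\hat A$ and $D_i=-\hat D_i$.

**Lemma 6** *For $0\le t<t^*$ we have $\hat K\le\frac12$ and $t+\hat u\le\hat z\le t_+<t^*$.*

*Proof* Let $d=t^*-t$. By strict convexity, $d>\hat u$. By Taylor's formula and (3.8),

$$0=\hat\beta f(t^*)=\hat u-d+d^2\int_0^1(1-s)\hat\beta f''(t+sd)\,ds\ge\hat u-d+\tfrac12\hat Qd^2.$$

With $\sigma=d/\hat u-1>0$, this says $\sigma\ge\frac12\hat K(1+\sigma)^2$. Hence $0<\hat K\le\frac12$ and

$$\sigma>\frac{\hat K}{2(1-\hat K)}\ge\frac{\hat w}{\hat u},$$

so $\hat z<t^*$.

By (3.8) and the monotonicity of $f''$, we have $\hat D_4\ge0$. Lemma 2 then gives

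$$0<-\hat\beta f'(\hat z)=1-\hat A-\hat D_4\le1-\hat A.$$

Since $1+\hat A+\delta\hat A^2\le(1-\hat A)^{-1}$, we obtain $0<\hat k\le-f(\hat z)/f'(\hat z)<t^*-\hat z$. □

**Lemma 7** *Let $\|x-x_0\|\le t<t^*$ and $\|\Gamma F(x)\|\le-f(t)/f'(t)$. Then the step from $x$ is defined, and*

$$\|x_+-x\|\le t_+-t,\qquad \|F'(x_+)^{-1}F(x_+)\|\le-f(t_+)/f'(t_+).$$

*Proof* By (3.6), (3.7) and Lemma 6 we have $\|Q\|\le\hat Q$, $\|K\|\le\hat K$, $\|w\|\le\hat w$, $\|A\|\le\hat A$ and $y,z\in\Omega$.

Put $V(s)=\Gamma F''(x+su)$ and $\hat V(s)=\hat\beta f''(t+s\hat u)$. By (3.6), for $0\le s\le s'\le1$,

$$\|V'(s)\|\le\hat V'(s),\qquad \|V'(s')-V'(s)\|\le\hat V'(s')-\hat V'(s).$$

Let $\lambda$ be a real-linear functional of norm at most one on the space of bounded bilinear maps. Then $v=\hat V-\lambda\circ V$ has a non-negative, non-decreasing derivative. Apply (3.8) to $v$ and take the supremum over $\lambda$. By the Hahn–Banach theorem,

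$$\|D_1\|\le\hat D_1,\qquad \|D_2\|\le\hat D_2.$$

Next, (3.6) gives $\|D_3\|\le\hat D_3$ and

$$\|\Gamma F''(y+sw)-Q\|\le\hat\beta f''(t+\hat u+s\hat w)-\hat Q,$$

so $\|D_4\|\le\hat D_4$. Applying (2.2) to both $F$ and $f$, we get

$$\|\Gamma F(z)\|\le-\Psi(\hat K)\hat u+\hat D_1+\hat D_2\hat w+\hat D_3=\hat\beta f(\hat z).$$

Hence $\|k\|\le\hat k$, $\|x_+-x\|\le t_+-t$, $x_+\in\Omega$ and $\|D_5\|\le\hat D_5$. Applying (2.3) to both $F$ and $f$, and using $0\le\delta\le1$, we get

$$\|\Gamma F(x_+)\|\le[(1-\delta)\hat A^2+\delta\hat A^3]\hat\beta f(\hat z)+\hat D_4\hat k+\hat D_5=\hat\beta f(t_+).$$

Finally, $\|I-\Gamma F'(x_+)\|\le1+\hat\beta f'(t_+)<1$ by (3.6). So $\|F'(x_+)^{-1}F'(x)\|\le-1/(\hat\beta f'(t_+))$, and the second assertion follows. □

## 4 Semilocal convergence

### 4.1 Convergence theorems

Put $a_0=M\eta$, $p_0=p(a_0,\eta)$ and $\varphi_0=\varphi(a_0,\eta)$. When $a_0p_0<1$, put

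$$d_0=\frac{\varphi_0}{1-a_0p_0},\qquad \gamma_0=\frac{\varphi_0}{(1-a_0p_0)^2}.$$

When $a_0\le\frac12$, put $\tau=1-\sqrt{1-2a_0}$, $t^-=\tau/M$ and $t^+=(2-\tau)/M$.

**Theorem 1** *Let $F$ be of class $C^2$ and satisfy* (H1) *and* (H2). *Consider any method* (1.2), *and assume one of the following.*

(i) *$a_0p_0<1$, $\gamma_0\le1$ and $\overline{B(x_0,R)}\subseteq\Omega$, where $R=p_0\eta/(1-d_0)$.*

(ii) *$a_0<\frac12$, $B(x_0,1/M)\subseteq\Omega$ and*

$$\varepsilon_1:=\frac{\Theta(a_0)+\frac12\tau^2-a_0^2}{1-\tau}<\varepsilon^*.$$

*Then $a_0\le\frac12$, and $\{x_n\}$ is well defined and converges to a zero $x^*\in\overline{B(x_0,t^-)}$ of $F$. There is no other zero in this ball or in $B(x_0,t^+)\cap\Omega$. In case* (i),

$$\|x_n-x^*\|\le\frac{p_0\,\eta\,d_0^{\,n}\,\gamma_0^{\frac{\kappa^n-1}{\kappa-1}-n}}{1-d_0\gamma_0^{\kappa^n-1}},\qquad n\ge0. \tag{4.1}$$

*In case* (ii),

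$$\|x_n-x^*\|\le\frac{(1-\tau)\varepsilon_1}{M}\left(\frac{\Lambda(\varepsilon_1)}{\varepsilon_1}\right)^{(3^{n-1}-1)/2},\qquad n\ge1. \tag{4.2}$$

*Proof* Assume (i). Starting from $a_0$ and $r_0=\eta$, define $p_n=p(a_n,r_n)$ and

$$d_n=\frac{\varphi(a_n,r_n)}{1-a_np_n},\qquad \gamma_n=\frac{d_n}{1-a_np_n},\qquad r_{n+1}=d_nr_n,\qquad a_{n+1}=\gamma_na_n.$$

Suppose that $a_np_n<1$ and $\gamma_n\le1$. Since $r_{n+1}\le\gamma_nr_n$, monotonicity and Lemma 3 give

$$a_{n+1}\le a_n,\quad p_{n+1}\le p_n,\quad \gamma_{n+1}\le\gamma_n^\kappa,\quad d_{n+1}\le\gamma_n^{\kappa-1}d_n.$$

By induction these inequalities hold for all $n$, and $d_n\le d_0\gamma_0^{\kappa^n-1}$. Also $d_0\le1-a_0p_0<1$, so $R\le1/M$. It follows that $\sum_{j\ge n}p_jr_j$ is at most the right side of (4.1), which equals $R$ for $n=0$.

We claim that $\Gamma_n$ exists and

$$\|x_n-x_0\|\le\sum_{j<n}p_jr_j,\qquad M\|\Gamma_nF'(x_0)\|\le a_n/r_n,\qquad \|u_n\|\le r_n.$$

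This is clear for $n=0$. If it holds for $n$, Lemma 4 shows in turn that $x_n+u_n$, $z_n$ and $x_{n+1}$ lie within $p_nr_n$ of $x_n$, hence in $\Omega$. Moreover $\|I-\Gamma_nF'(x_{n+1})\|\le a_np_n<1$, so $\|\Gamma_{n+1}F'(x_n)\|\le(1-a_np_n)^{-1}$. Together with (3.1), this proves the claim for $n+1$.

Thus $\{x_n\}$ converges to some $x^*\in\overline{B(x_0,R)}$, and (4.1) holds. Since $\|F(x_n)\|\le\|F'(x_n)\|r_n\to0$, we have $F(x^*)=0$.

The real polynomial $f(t)=\eta-t+\frac12Mt^2$, with starting point $0$ and $W=0$, satisfies the same hypotheses with the same $\chi,\mu,\nu$. By what has just been proved, it has a real zero of modulus at most $R$. Hence $a_0\le\frac12$ and $t^-\le R$. Lemma 1 now applies with this $f$, which is negative on $(t^-,t^+)$. Since $\|x^*-x_0\|\le1/M$, the assertions on location and uniqueness follow.

Assume (ii). Lemma 1, with the same $f$, gives the zero $x^*$ and its uniqueness. Since $\tau\ge a_0$, (2.7) gives $\frac12(H(a_0)^2-a_0^2)\le\varepsilon_1<0.3$. Hence $H(a_0)<1$, so $x_0+u_0$ and $z_0$ lie in $\Omega$.

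Apply (3.2) with $\ell=M$ and $\xi=\tau$. As $\frac12\tau^2=\tau-a_0$, we obtain

$$M\|x_1-x^*\|\le\Theta(a_0)+\tfrac12\tau^2-a_0^2=(1-\tau)\varepsilon_1.$$

By the Banach lemma, $\|F'(x^*)^{-1}F''\|\le\ell_*:=M/(1-\tau)$ on $\Omega$. Also $B(x^*,1/\ell_*)\subseteq B(x_0,1/M)$. So Lemma 5 applies from $x_1$ on. It gives $\ell_*\|x_n-x^*\|\le\varepsilon_n$, where

$$\varepsilon_{n+1}=\Lambda(\varepsilon_n)\le\Lambda(\varepsilon_1)(\varepsilon_n/\varepsilon_1)^3.$$

This yields (4.2). □

**Corollary 1** *The hypotheses of* [14, Theorem 1] *imply case* (i) *of Theorem 1 with $\kappa=5$. The error bound* (4.1) *and the existence radius are no larger than those in* [14], *and the uniqueness radius is no smaller.*

*Proof* Let $M=\beta M_2$, $b_0=M_3\beta\eta^2$, $c_0=\beta\eta^2\omega(\eta)$ and

$$J=\tfrac16\int_0^1\phi_0(t/3)\,dt+\tfrac12\int_0^1\phi_0(t)(1-t)^2dt.$$

In our notation, with all functions evaluated at $a=a_0$, the quantities (2.7)–(2.9) of [14] are built from

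$$\begin{aligned}\tilde p&=g+P\rho,\\ \tilde\psi&=(1+a)a^\theta\chi(a)+\tfrac12a^3+\tfrac12a(g-1)^2+\tfrac16ab_0+\tfrac12(g-1)b_0+Jc_0,\\ \tilde\varphi&=\left[(\tfrac13g+\tfrac12g^2)b_0+(1+|\delta|)H^2+|\delta|H^3\right]\tilde\psi+\tfrac12aP^2\tilde\psi^2.\end{aligned}$$

Put $\tilde d=\tilde\varphi/(1-a_0\tilde p)$ and $\tilde\gamma=\tilde d/(1-a_0\tilde p)$. The hypotheses in [14] are $a_0\tilde p<1$, $\tilde\gamma<1$ and $\overline{B(x_0,\tilde R)}\subseteq\Omega$, where $\tilde R=\tilde p\eta/(1-\tilde d)$. The existence and uniqueness radii there are $\tilde R$ and $2/M-\tilde R$. The error bound there is (4.1) with $\tilde p,\tilde d,\tilde\gamma$ and $\kappa=5$.

Expand $F(x+e)$ and $F''(x+\frac13e)$ about $x$. The terms containing $F'''(x)$ cancel in the second line of (2.1), so (C4)–(C6) allow

$$\mu(r)=M_3r/M_2,\qquad \nu(r)=Jr\omega(r)/M_2,\qquad q_1=q_2=1.$$

Then $a_0\nu(\eta)=Jc_0$, $m(1)=\frac5{18}b_0$ and $m(g)=(\frac12g^2-\frac13g+\frac19)b_0$. Term by term, $\psi\le\tilde\psi$, $p_0\le\tilde p$ and $\varphi_0\le\tilde\varphi$. Hence $d_0\le\tilde d$, $\gamma_0\le\tilde\gamma$, $t^-\le R\le\tilde R$ and $t^+\ge2/M-\tilde R$. Finally, the right side of (4.1) is non-decreasing in $p_0$, $d_0$ and $\gamma_0$. □

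**Remark** At $a=0.43$ we have $a\tilde p>1.01$, even for $\chi=0$ and $\delta=0$. So [14, Theorem 1] always requires $a_0<0.43$.

In contrast, let $\chi=\mu=\nu=0$, $0\le\delta\le1$ and $a_0\le\frac12$, and put $f(t)=1-t+\frac12a_0t^2$. Then $\psi=f(g)$, $p_0$ is the first iterate for $f$, and $\varphi_0=f(p_0)$. Lemma 6 gives $a_0p_0<1$ and $\varphi_0<1$. Since

$$(1-a_0p_0)^2=1-2a_0+2a_0\varphi_0\ge\varphi_0,$$

the inequalities in (i) hold up to Kantorovich's value $\frac12$. For each $a_0<\frac12$ they are strict, so they persist for sufficiently small $\mu$ and $\nu$.

**Corollary 2** *Let $W=0$ and $|\delta|\le1$. If* (H1) *and* (H2) *hold, $M\eta\le\frac13$ and $B(x_0,1/M)\subseteq\Omega$, then case* (ii) *of Theorem 1 applies.*

*Proof* Take $\chi=0$. The numerator of $\varepsilon_1$ equals

$$\tfrac12(H^2-a_0^2)+\tfrac14\tau^2(\tau+a_0)+(P-1)a_0\rho,$$

so $\varepsilon_1$ increases with $a_0$ and $|\delta|$. For $a_0=\frac13$ and $|\delta|=1$ we have $H=\frac{11}{27}$, $\Theta<0.1731$, $\frac12\tau^2<0.0894$ and $1-\tau>0.577$. Thus $\varepsilon_1<0.263<\varepsilon^*$ by (2.7). □

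The next theorem needs no global bounds on $F''$ or $F'''$.

**Theorem 2** *Let the method* (1.2) *satisfy* (3.5), *and let $F$ be of class $C^3$ and satisfy* (M1)–(M3). *Let $\{t_n\}$ be generated by the same method for $f$, with $t_0=0$. Then $t_n\uparrow t^*$. The sequence $\{x_n\}$ is well defined, stays in $B(x_0,t^*)$ and converges to a zero $x^*$ of $F$, with*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad \|x^*-x_n\|\le t^*-t_n. \tag{4.3}$$

*Both bounds are equalities for $F=f$. There is no other zero in $\overline{B(x_0,t^*)}$, and no zero $x\in\Omega$ with $f(\|x-x_0\|)<0$.*

*Proof* By Lemma 6, $t_n<t^*$ and $t_{n+1}-t_n\ge-f(t_n)/f'(t_n)\ge f(t_n)>0$. Hence $f(t_n)\to0$ and $t_n\uparrow t^*$.

The hypotheses of Lemma 7 hold for $(x_0,0)$, and the lemma carries them from $(x_n,t_n)$ to $(x_{n+1},t_{n+1})$. This proves convergence and (4.3). Since $\|F(x_n)\|\le\|F'(x_n)\|(t_{n+1}-t_n)\to0$, the limit is a zero. For $F=f$, extended to the left of $0$ by its cubic Taylor polynomial, we have $x_n=t_n$. The last assertion follows from (3.6) and Lemma 1. □

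**Corollary 3** *Assume* (3.5). *Let $\eta>0$, let $M_0,N_0,L\ge0$ be not all zero, and put*

$$f(t)=\eta-t+\tfrac12M_0t^2+\tfrac16N_0t^3+\tfrac1{24}Lt^4.$$

*Consider the operators with $\|\Gamma_0F(x_0)\|\le\eta$, $\|\Gamma_0F''(x_0)\|\le M_0$, $\|\Gamma_0F'''(x_0)\|\le N_0$ and $\Gamma_0F'''$ Lipschitz on $\Omega$ with constant $L$.*

(a) *If $f$ has a smallest positive zero $t^*$, the conclusions of Theorem 2 hold for every such operator with $\overline{B(x_0,t^*)}\subseteq\Omega$.*

(b) *If $f$ has no positive zero, some such operator is defined on a whole Banach space and has no zero.*

*Proof* In (a), conditions (M1)–(M3) are immediate.

For (b) we use the classical method of majorant series. Let $X$ be the Banach algebra of real power series $x=\sum_{j\ge1}\xi_j\zeta^j$ with norm $\sum|\xi_j|<\infty$. Let $x_0=0$ and

$$F(x)=\eta\zeta-x+\tfrac12M_0x^2+\tfrac16N_0x^3+\tfrac1{24}Lx^4.$$

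This operator has the required bounds. If $F(x)=0$, then $\xi_1=\eta$, and each later $\xi_j$ is a polynomial with non-negative coefficients in $\xi_1,\dots,\xi_{j-1}$. So all $\xi_j\ge0$. Evaluation at $\zeta=1$ gives $f(\|x\|)=0$, a contradiction. □

### 4.2 The exact constant on the real line

**Theorem 3** *Let $X=Y=\Omega=\mathbb R$, $W=0$ and $0\le\delta\le1$. Let $a^*\in(0.43,0.49)$ be the positive root of $\Theta(a)=a$, with $\chi=0$.*

(a) *If $F\in C^2$ satisfies* (H1) *and* (H2) *with $a_0<a^*$, then $\{x_n\}$ is well defined and converges to the zero of $F$ in $\overline{B(x_0,t^-)}$.*

(b) *For each $a\in(a^*,\frac12)$ there is an $F\in C^\infty$, with each derivative of order at least two bounded, that satisfies* (H1) *and* (H2) *with $a_0=a$, and for which $F(x_0)\ne0$ and $x_n=x_0$ for all $n$.*

*Proof* (a) We may assume $F'(x_0)=1$. Put $a(x)=M|F(x)|/F'(x)^2$ and $\epsilon=1-\Theta(a_0)/a_0>0$. Suppose that $F'(x)>0$ and $0<a:=a(x)\le a_0$. We claim that $F'>0$ on the closed segment from $x$ to $x_+$, and that

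$$a(x_+)\le a,\qquad |F(x_+)|\le\max\{1-\tfrac12\epsilon,\ 0.85\}\,|F(x)|. \tag{4.4}$$

The method commutes with affine changes of variable and with scaling of $F$. So, to prove the claim, we may assume $x=0$, $F(0)=-a$, $F'(0)=1$ and $|F''|\le1$. Then $a(x_+)=|F(x_+)|/F'(x_+)^2$, $|Q|\le1$, and

$$h=a(1-\tfrac12aQ+\tfrac12a^2Q^2),\qquad x_+=h+k,\qquad k=-\Pi F(h),\qquad \Pi=1-Qh+\delta Q^2h^2.$$

Since $a<\frac12$, we have the following bounds.

- If $Q\ge0$, then $a-\frac12a^2\le h\le a$ and $\frac12\le\Pi\le1$.
- If $Q<0$, then $a<h\le a(1+\frac38|Q|)\le\frac{11}{16}$ and $1+a|Q|\le\Pi\le2.2$.

By (2.5), $|x_+-a|\le\Theta(a)\le(1-\epsilon)a$. Hence $\epsilon a\le x_+<2a<1$. As $F'(t)\ge1-t$ for $t\ge0$, the derivative is positive on $[0,1)$. Let $s$ be the mean of $F'$ between $h$ and $x_+$, so that $F(x_+)=F(h)(1-\Pi s)$. There are three cases.

*Case 1: $F(x_+)\le0$.* Then $|F(x_+)|\le a-x_++\frac12x_+^2$. This is at most $a(1-x_+)^2$ and at most $a-\frac12x_+$, which gives (4.4).

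*Case 2: $F(x_+)>0$ and $F(h)>0$.* Then $x_+<h$ and

$$F(x_+)\le F(h)\le h-a+\tfrac12h^2\le0.85a.$$

If $Q\ge0$, then $F(x_+)\le\frac12a^2\le a(1-a)^2\le aF'(x_+)^2$.

If $Q<0$, we use $F(x_+)=|k|(1/\Pi-s)$, $s\ge1-h$ and $F'(x_+)^2\ge(1-h+|k|)^2\ge4|k|(1-h)$. These give

$$4a(x_+)\le\frac1{\Pi(1-h)}-1.$$

The right side is at most $4a$, because

$$\Pi(1-h)\ge1-a-\tfrac38a|Q|+\tfrac5{16}a|Q|\ge1-\tfrac{17}{16}a\ge\frac1{1+4a}.$$

*Case 3: $F(x_+)>0>F(h)$.* Here $|F(h)|\le a-h+\frac12h^2$. This is at most $a^2$ if $Q\ge0$, and at most $\frac12a^2$ if $Q<0$. Since $s\le2$, we obtain

$$F(x_+)\le(2\Pi-1)|F(h)|\le1.7a^2\le0.85a,\qquad \Pi|k|=\Pi^2|F(h)|\le2.5a^2.$$

Moreover $F(x_+)=|k|(s-1/\Pi)$ and

$$F'(x_+)\ge s-\tfrac12|k|=(s-1/\Pi)+(1/\Pi-\tfrac12|k|),$$

where both summands are positive. By the arithmetic–geometric mean inequality,

$$a(x_+)\le\frac{\Pi|k|}{4-2\Pi|k|}\le a.$$

This proves the claim. So either an iterate is a zero of $F$, or $F(x_n)\to0$ geometrically. In the original variables,

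$$|x_{n+1}-x_n|\le2|u_n|\le2(a_0|F(x_n)|/M)^{1/2},$$

so $\{x_n\}$ converges to a zero. All iterates lie in the maximal interval about $x_0$ on which $F'>0$. This interval contains $B(x_0,1/M)$, and $F$ has at most one zero in its closure. The limit is therefore the zero given by Lemma 1.

(b) Take a smooth function $\zeta:\mathbb R\to[0,1]$ with compact support and $\zeta(0)=1$. For $\lambda\in[0,1]$ and $\sigma>0$ define $F$ by

$$F(0)=-a,\qquad F'(0)=1,\qquad F''(t)=1-(1+\lambda)\,\zeta\!\left(\frac{t-a/3}{\sigma}\right),$$

and let $x_0=0$. Then $|F''|\le1$ and $Q_0=-\lambda$. As $\sigma\to0$, $F$ tends to $-a+t+\frac12t^2$ in $C^1$ on bounded sets, uniformly in $\lambda$.

By (2.5), $x_1$ tends to $a-\frac12a^2>0$ for $\lambda=0$, and to $a-\Theta(a)<0$ for $\lambda=1$. For fixed $\sigma$, $x_1$ is continuous in $\lambda$. So for each small $\sigma$ some $\lambda$ gives $x_1=0=x_0$. □

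**Remark** In (b), as $\sigma\to0$, $F$ has a zero $x^*\to\sqrt{1+2a}-1$ with $F'(x^*)\to\sqrt{1+2a}$. With $\ell_*=1/F'(x^*)$ we get $\ell_*|x_0-x^*|\to1-(1+2a)^{-1/2}$. Letting $a\downarrow a^*$ shows that the local radius $\varepsilon^*/\ell_*$ of Lemma 5, which is valid in all Banach spaces, is best possible for $W=0$ and $0\le\delta\le1$. For these methods, the best constant that could replace $\frac13$ in Corollary 2 lies in $[\frac13,a^*]$.

### 4.3 $R$-order of convergence

The lower bound in part (b) below is due to [14]. Hölder continuity with exponent $0$ is understood as continuity.

**Theorem 4** *Let a sequence generated by* (1.2) *converge to a zero $x^*\in\Omega$ at which $F'$ is invertible, and let $0\le q\le1$.*

(a) *If $F''$ is $q$-Hölder near $x^*$, the $R$-order is at least $3+2q$.*

(b) *If $F'''$ is $q$-Hölder near $x^*$, the $R$-order is at least $5+q$.*

*For no method of the family and no $q$ can either exponent be increased.*

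*Proof* Restrict $F$ to a small ball about $x^*$, and restart the method at an iterate $x_n\ne x^*$ with $n$ large. We may take $\mu(r)=\nu(r)=Cr^q$ in (a), and $\mu(r)=Cr$, $\nu(r)=Cr^{1+q}$ in (b), with $M$ and $C$ independent of $n$. Since $\eta=\|u_n\|\to0$, condition (i) eventually holds with $\gamma_0<1$. Then (4.1) gives the order $\kappa=3+2q$ in (a) and $\kappa=5+q$ in (b).

For sharpness, consider on $\mathbb R$ the functions

$$F(x)=x+|x|^s\quad(2<s<3),\qquad F(x)=x+x^3+|x|^s\quad(3<s\le4),$$

and put $\sigma=\min\{s,3\}$. As $x\to0$ we have $u\sim-x$, $K=O(|x|^{\sigma-1})$, $A=O(|x|^{\sigma-1})$ and $w=O(|x|^\sigma)$. The term $x^3$ contributes nothing to $D_1$, and direct integration gives

$$|D_1|\sim C_1|x|^s,\qquad C_1=(s-1)\left|1-\tfrac s2(\tfrac23)^{s-2}\right|,$$

$$|D_4|\sim|D_2|\sim C_2|x|^{\sigma-1},\qquad C_2=\sigma\left|1-(\sigma-1)(\tfrac23)^{\sigma-2}\right|.$$

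The logarithm of $\frac s2(\frac23)^{s-2}$ is strictly concave and vanishes at $2$ and $3$, so $C_1>0$. The logarithm of $(\sigma-1)(\frac23)^{\sigma-2}$ is concave, vanishes at $2$ and is positive at $3$, so $C_2>0$.

In (2.2) the terms other than $D_1$ are $O(|x|^{2\sigma-1})=o(|x|^s)$. In (2.3) the term $D_4k$ dominates. Hence

$$|x_+|\sim C_1C_2|x|^{s+\sigma-1}.$$

For small $x_0\ne0$, the order is therefore exactly $3+2q$ when $s=2+q$ with $0<q<1$, and exactly $5+q$ when $s=3+q$ with $0<q\le1$. The remaining endpoint cases follow by letting $s\downarrow2$ and $s\downarrow3$. □

## 5 Numerical results

We work in $C[0,1]$ with the maximum norm. Let $\mathcal G$ be the integral operator with kernel $\min\{s,t\}(1-\max\{s,t\})$, so that $\|\mathcal G\|=\frac18$. We take $W=0$.

First consider the mixed Hammerstein operator

$$F(x)=x-1-\lambda\,\mathcal G\left(x^{10/3}+x^4\right),\qquad x_0=1,\qquad \Omega=B(1,\tfrac12). \tag{5.1}$$

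For $\lambda=\frac13$ this is the example of [4, 14]. The constants $\beta=1.44$, $\eta=0.12$ and $M_2=1.6814\ldots$ of [14] give $a_0<0.291$ and $1/M<\frac12$. So Corollary 2 proves convergence for all $\delta\in[-1,1]$ without any estimate of $F'''$. The existence and uniqueness radii are $0.145\ldots$ and $0.680\ldots$, compared with $0.215\ldots$ and $0.611\ldots$ in [14].

Now let $\lambda=0.46$. We have $\|\Gamma_0\|\le\beta=(1-\frac{11}{12}\lambda)^{-1}$. The second and third derivatives of $x^{10/3}+x^4$ at $1$ are $\frac{178}9$ and $\frac{928}{27}$, and its fourth derivative lies between $0$ and $30$ on $[\frac12,\frac32]$. So we may use Corollary 3 with

$$f(t)=\beta\left[\frac\lambda8\left(2+\frac{22}3t+\frac{89}9t^2+\frac{464}{81}t^3+\frac54t^4\right)-t\right].$$

Since $f(0.35)=\beta(0.3474\ldots-0.35)<0$, the methods with $0\le\delta\le1$ converge to a solution in $B(1,0.35)$.

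For this $\lambda$ and $x_0$, no choice of constants or domain satisfies [14, Theorem 1]. Indeed, let $c=22\lambda/3$. The operator $\Gamma_0=(I-c\mathcal G)^{-1}$ is positive, and

$$(\Gamma_01)(s)=\frac{\cos(\sqrt c\,(s-\frac12))}{\cos(\sqrt c/2)},\qquad -\Gamma_0F(x_0)=\tfrac3{11}(\Gamma_01-1).$$

So any admissible constants satisfy $\beta>1.647$ and $\eta>0.176$. The domain must then contain the constant function $1.176$, which forces $M_2>1.509$. Thus $M_2\beta\eta>0.43$, which is excluded by the remark after Corollary 1.

Finally, let

$$F(x)=x-\mathcal G\left(2+3|x|^{5/2}\right),\qquad x_0=0,\qquad \Omega=B(0,\tfrac34). \tag{5.2}$$

This operator has no third derivative at $x_0$. Here $\Gamma_0=I$, $\eta=\frac14$ and $\|F''(x)\|\le\frac{45}{32}\|x\|^{1/2}\le\frac43=:M$ on $\Omega$. By Corollary 2 the methods converge for every $\delta\in[-1,1]$. Since $F''$ is $\frac12$-Hölder, Theorem 4 shows that the $R$-order is at least four.
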